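# Sound and Complete Qualitative Simulation of Single-Driver Models without Long Feedback Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

No qualitative simulator for the QSIM representation is both sound and complete. Yılmaz and Say asked whether some expressive restriction of the representation avoids this problem, and showed that several do not. We give one that does. We consider *influence models*, in which the rate of each state variable is a parameter, a parameter plus an unknown monotonic function of the variable itself, or a sum of unknown monotonic functions of state variables, and in which region transitions cannot contradict the equations. We construct a sound and complete simulator for all such models in which, within each operating region, every rate depends on at most one state variable and no feedback cycle passes through three or more state variables. The numbers of variables, landmarks and regions are unrestricted. The first condition is sharp: if one rate may be the sum of two influences, in a region that may be revisited, then sound and complete simulation is impossible.

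## 1. Introduction

A qualitative simulator is *sound* if it predicts every behavior that a system matching its input can exhibit, and *complete* if it predicts nothing else. Say and Akın (2003) proved that no simulator for the QSIM representation (Kuipers, 1994) has both properties. Yılmaz and Say (2006) then asked whether a useful part of the representation admits such a simulator. They removed constraint types and other features in several combinations, and the answer was negative each time.

We obtain a positive answer by restricting how the constraints are connected. Our models retain derivatives, monotonic functions, landmarks and operating regions, but consist of explicit rate equations. Suppose that in each region every state variable is driven by at most one state variable, and that no feedback cycle has length three or more. Then sound and complete simulation is possible (Theorem 1). This covers chains of integrators of any length, first-order feedback, undamped oscillators and arbitrary feedback through region transitions. Simultaneous events and limiting states at $t=\infty$ are decided exactly.

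We also prove that one sum of two influences, in a region that can be revisited, causes ineradicable spurious predictions (Theorem 5). Together the two results classify all influence graphs without cycles of length three or more (Theorem 6).

## 2. Background

Subsection 2.1 defines our models, Subsection 2.2 reviews earlier work, and Subsection 2.3 states what a simulator must do.

### 2.1 Qualitative Simulation of Influence Models

We use the terminology of Kuipers (1994). Each variable has a finite ordered list of *landmarks*, which includes zero. The values of the other finite landmarks are unknown. A variable's *qualitative value* consists of its *magnitude* (a landmark or the interval between adjacent landmarks) and the sign of its derivative. A *state* lists the qualitative values of all variables.

An *influence model* has finitely many *state variables*, *parameters* and *operating regions*. Parameters are constant during each visit to a region. Every region gives every state variable one equation from Table 1.

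| TYPE | EQUATION | DRIVERS OF $x$ |
|---|---|---|
| constant rate | $x'=c$ | none |
| self-driven | $x'=c+f(x)$ | $x$ |
| driven | $x'=f_1(u_1)+\dots+f_k(u_k)$ | $u_1,\dots,u_k$ |

Table 1: The Equation Types ($c$ is a parameter or zero, and the $u_i$ are distinct state variables)

Each occurrence of a function symbol denotes a separate unknown $C^1$ function on $\mathbb R$. It is declared to be in $M^+$ (positive derivative) or $M^-$ (negative derivative), and it is the same at all visits to its region. The *terms* $f(u)$, their partial sums and the *rates* $x'$ are also variables of the region, so the equations are ordinary QSIM constraints. Correspondences between finite landmarks are allowed. For each variable, the model says whether a new landmark is created when that variable becomes steady between landmarks.

A *behavior* alternates between time-point states and interval states within each visit. The time points are the start of the visit and the ends of the maximal open intervals on which the state is constant. At each such end, Boolean *triggers* on the state are tested. A satisfied trigger either ends the behavior or causes a transition. In a transition, each state variable and parameter inherits its value or receives an arbitrary value of a specified magnitude. Terms and rates then follow from the equations. Infinite values are unreachable in finite time. If an interval lasts forever, the behavior closes with a state at $t=\infty$ giving the magnitudes of the limits.

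A behavior is *genuine* if it describes a trajectory for some choice of the functions and landmark values.

The *influence graph* of a region has an edge $u\to x$ whenever $u$ is a driver of $x$. A model is *single-driver* if all in-degrees in these graphs are at most one. A *long cycle* is a directed cycle through three or more vertices. Single-driver models without long cycles include:

- a bathtub with switched inflow, $x'=c+f(x)$;
- a bouncing ball with drag, $y'=f(v)$, $v'=c+g(v)$;
- a frictionless spring, $x'=f(v)$, $v'=g(x)$;
- a gene network $x_i'=c_i+f_i(x_i)$, whose production rates $c_i$ are reset at threshold crossings.

In the mechanical examples, the identity between velocity and the derivative of position is replaced by an $M^+$ relation.

### 2.2 Related Work on Soundness and Completeness

Kuipers (1986) proved QSIM sound, and found spurious behaviors of the frictionless spring. Later filters removed particular families of spurious behaviors by reasoning about energy (Fouché & Kuipers, 1992), infinite intervals (Say, 2001) and durations (Könik & Say, 2003). Say (2003) observed that a qualitative description can encode exact numerical values. All of these phenomena appear in our proofs. The simulator of de Jong et al. (2004) for piecewise-linear gene networks is also sound, but has no completeness guarantee.

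The impossibility proof of Say and Akın (2003) uses Hilbert's Tenth Problem. Yılmaz and Say (2006) showed that addition and constancy suffice when region transitions are available, and that addition, constancy, multiplication and differentiation suffice in one region. Taşdemir and Say (2007) proved an analogue of Gödel's theorem for qualitative simulators. We know of no earlier sound and complete simulator for a class combining derivatives, unknown monotonic functions and region transitions.

Describing rates by influences goes back to Forbus (1984). Our Lemma 2 adapts the classical geometry of moment spaces (Karlin & Studden, 1966). Replacing an unknown function by exact conditions on finitely many values is also the idea behind convex interpolation in optimization (Taylor, Hendrickx, & Glineur, 2017). The new difficulty here is that each unknown function is integrated along several trajectories, which themselves depend on other unknown functions.

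### 2.3 Requirements for a Sound and Complete Simulator

We adopt the specification of Yılmaz and Say (2006). Given a model and an initial state, the simulator must report in finite time if there is no genuine behavior. Otherwise it must print exactly the states of the tree formed by the genuine behaviors, each after its parent, and halt if this tree is finite. Thus every printed finite path must extend to a genuine behavior. As for any program meeting this specification, an infinite path of the tree may be only a limit of genuine behaviors.

## 3. New Completeness and Incompleteness Results

Subsection 3.1 constructs the simulator. Subsection 3.2 shows what happens when a second driver is allowed.

### 3.1 Single-Driver Models

**Theorem 1:** There is a sound and complete qualitative simulator for single-driver influence models without long cycles. For these models, it is decidable whether a finite sequence of states begins a genuine behavior.

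We will eliminate the unknown functions one layer at a time, starting farthest from the roots of the influence graph. What remains is a sentence about the ordered field of real numbers, whose truth is decidable (Tarski, 1951).

#### 3.1.1 TWO LEMMAS ON INTEGRALS

Let $J$ be a bounded open interval, and let $\ell:J\to\mathbb R^n$ be $C^1$. A *density* is a positive continuous function $\rho$ on $J$ with $\int_J|\ell|\rho<\infty$. A *certificate* for $b\in\mathbb R^n$ is a finite representation

$$b=\sum_j\omega_j\,\ell(a_j),\qquad \omega_j>0,\quad a_j\in J, \tag{1}$$

in which the vectors $\ell(a_j)$ and $\ell'(a_j)$ together span $\mathbb R^n$. We call the $a_j$ its *levels*.

**Lemma 2:** (a) If $b=\int_J\ell\rho$ for a density $\rho$, then $b$ has a representation (1) whose levels are any prescribed finite set of points and at most $n$ others.

(b) If $b$ has a certificate and $\rho_0$ is a density, then $b=\int_J\ell\rho$ for a density $\rho$ that agrees with $\rho_0$ near both ends of $J$.

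**Proof:** We use standard facts about convex sets (Rockafellar, 1970). Let $C$ be the convex cone generated by $\ell(J)$.

(a) The vector $b$ lies in the closure of $C$. A linear functional that is nonnegative and not identically zero on $C$ is positive at $b$, because $\rho>0$. Hence $b$ is in the relative interior of $C$. Subtracting a small multiple of the sum of the prescribed vectors $\ell(a_j)$ leaves a point of $C$. By Carathéodory's theorem, that point is a positive combination of at most $n$ generators.

(b) If $b$ were not interior to $C$, some nonzero functional $\lambda$ would satisfy $\lambda\circ\ell\ge0$ and $\lambda(b)=0$. Then $\lambda\circ\ell$ would vanish at every level, and so would its derivative. This contradicts the spanning condition.

Now consider the integrals $\int_J\ell\rho$ over densities that agree with $\rho_0$ near the ends. They form a convex set. Its closure contains $C$, since $\rho$ can equal $\rho_0$ on very short end intervals, have narrow bumps of prescribed masses, and be very small elsewhere. A convex subset of $\mathbb R^n$ contains the interior of its closure, so this set contains $b$. □

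Part (a) does not supply the spanning condition. We will obtain it by changing some values of a function without changing its integrals.

**Lemma 3:** Let $z_1,\dots,z_p$ be distinct points of an open set $O\subset\mathbb R$, and let $\mu_1,\dots,\mu_r$ be finite measures on $O$ without atoms. There is a $C^1$ function $\delta$ with compact support in $O$ that takes any prescribed values at the $z_i$ and has $\int\delta\,d\mu_s=0$ for all $s$. It can be chosen to depend linearly on the prescribed values.

**Proof:** Otherwise, a nontrivial combination of the evaluations at the $z_i$ vanishes on the common kernel of the $\mu_s$. It then equals a combination of the $\mu_s$ as a functional, and hence as a measure. This is impossible, because it has an atom. So the evaluation map on that kernel is onto, and has a linear right inverse. □

In particular, small prescribed values give a $\delta$ that is small in the $C^1$ norm, with support in a fixed compact set. Adding it to a function in $M^\pm$ preserves membership in $M^\pm$.

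#### 3.1.2 FINITE SAMPLES OF TRAJECTORIES

Fix a region and a connected component of its influence graph, with $N$ state variables. The component has a *root*, which is one constant-rate variable, one self-driven variable, or a pair $x'=f(y)$, $y'=g(x)$. Every other variable has an equation $w'=g(u)$ with $u$ one step nearer to the root. The *depth* of a variable is its distance from the root. Solutions are unique, since all functions are $C^1$.

An *arc* is a solution of duration $d\in(0,\infty]$ in which each state variable either is constant or *moves*, meaning that its derivative is nonzero throughout the interior. The *record* of an arc lists $d$, the parameter values, and the initial and final values of the state variables, terms and rates.

If $d=\infty$, the final values are limits, written $u^*$, and may be infinite. The record then also gives an *index* for every moving state variable $u$ with a finite limit. This index $\iota(u)$ is the number of integers $m$ such that

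$$0\le m<N-\operatorname{depth}(u)\quad\text{and}\quad\int_0^\infty t^m\,|u-u^*|\,dt<\infty .$$

A *sample* is a finite list of proposed records, at most one of infinite duration, together with finitely many *point conditions* $f(a)=b$. The values of terms in the records also count as point conditions. A sample is *realizable* if one choice of functions satisfies all point conditions and has an arc for every record. Its *shape* specifies its length, the functions named in its point conditions, the positions and signs of its infinite entries, and its indices.

**Lemma 4:** For every shape, one can compute an existential formula over the ordered field of reals that defines the realizable samples of that shape.

We fix some conventions before the proof.

*Coherence.* Our formulas always include the following necessary conditions.

1. The point conditions on each function, including any limit at infinity, respect its strict monotonicity. The rates agree with the equations.
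2. If a state variable has equal end values in a record, both of its recorded rates are zero. Otherwise, neither rate has the sign opposite to its change.
3. If a state variable has a finite limit at $t=\infty$, its rate has limit zero.

*Subdivision.* A formula can guess signs and orderings by a finite disjunction. It can split a record by quantifying the times and values at new *joints*. We require that the resulting sample be coherent, that the same variables move in all the pieces, and that their rates be nonzero at the joints. Arcs realizing the pieces then join into an arc.

The *cut points* of a state variable $u$ are its finite recorded values and the arguments of point conditions on functions of $u$. They divide the line into open *cells*. A record in which $u$ moves can be split into *passes*, each traversing one cell. A pass is called finite or infinite according to its duration. Only an infinite pass can traverse an unbounded cell.

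We quantify the values of functions of $u$ at the cut points, and construct these functions cell by cell. All pieces will have slope $\pm1$ at the cut points, so they join in a $C^1$ manner. On an unbounded cell with no pass, the function is taken to be affine.

*Tails.* Let $k$ be positive and $C^1$ on a short interval $[0,\varepsilon]$, with negative derivative for $t>0$. Given $I>0$ and $s>1$, we can keep $k$ near $0$ and continue it, with negative derivative, so that $\int_0^\infty k=I$ and $k$ is eventually a positive multiple of $t^{-s}$. Indeed, the continuations with such a tail form a convex set, and an early or late drop makes the integral arbitrarily small or large.

The choice $s=i+2$ makes $\int_t^\infty k$ eventually a multiple of $t^{-i-1}$, which corresponds to index $i$. The choice $s=1$ gives an infinite integral. We write $p\asymp q$ when $p/q$ stays between positive constants for large $t$.

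**Proof of Lemma 4:** We use induction on the greatest depth, keeping $N$ fixed in the definition of indices. Parts 1 and 3 are the base cases, and Part 2 is the inductive step.

**Part 1: A one-variable root.** For $x'=c$, each change must equal $cd$, where $0\cdot\infty=0$.

For $x'=c+f(x)$, split the records into passes. Each pass must have a nonzero initial rate. A pass across a bounded cell is infinite exactly when its final rate is zero. In that case convergence is exponential, so the index must be maximal. On an unbounded cell, any $f$ with bounded derivative and the prescribed limit realizes the pass.

Let $J$ be a bounded cell. Let $c_1,\dots,c_q$ be the distinct parameter values of its finite passes, and put $\rho=|(f^{-1})'|$. The remaining requirements are

$$|J|=\int_{f(J)}\rho(v)\,dv,\qquad d=\int_{f(J)}\frac{\rho(v)\,dv}{|c_k+v|}\quad\text{for each finite pass with parameter }c_k .$$

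Take $\ell(v)=(1,|c_1+v|^{-1},\dots,|c_q+v|^{-1})$. Its coordinates are linearly independent, so some $q+1$ of its values span $\mathbb R^{q+1}$. By Lemma 2, with $\rho_0=1$, a suitable $f$ exists on $J$ exactly when passes with equal parameters have equal durations and the required vector of integrals has a certificate with at most $2q+2$ levels. This is an existential condition.

**Part 2: Removing the deepest variables.** Suppose the greatest depth is positive. Deleting all variables of that depth gives the *reduced component*. Apply the following construction to every deleted variable $w$, with equation $w'=g(u)$. Take the cut points of $u$ from the given sample, and split the records into passes of $u$.

*The formula.* On a record in which $u$ is constant, require the change of $w$ to be $g(u)d$.

Suppose $u$ moves in the infinite record and has a finite limit. If $g(u^*)=0$, then $|w'|\asymp|u-u^*|$. If in addition $w$ converges, then

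$$\int_0^\infty t^m|w-w^*|\,dt=\frac1{m+1}\int_0^\infty t^{m+1}|w'|\,dt .$$

We therefore require that $w^*$ be finite exactly when $g(u^*)=0$ and $\iota(u)\ge1$, and that $\iota(w)=\iota(u)-1$ in that case.

If $u$ diverges, coherence is all that its last pass requires. The values of $g$ on the unbounded cell are used by no other pass. When the limit of $g$ is nonzero, $w$ diverges for any choice of them. When it is zero, the tail construction applied to $|g(u(t))|$ gives any required change and index of $w$.

Now let $J=(\alpha,\beta)$ be a bounded cell. For a pass $k$ across $J$, let $\tau_k(a)$ be the time that $u$ takes to reach $a$. Let $e_k$ be the end of $J$ at which the pass finishes, and let $\varepsilon_k$ be the sign of the change of $g(u)$. Whenever the change $\Delta_k$ of $w$ is finite, Fubini's theorem gives

$$\Delta_k=g(e_k)\,d_k-\varepsilon_k\int_J\tau_k(a)\,|g'(a)|\,da . \tag{2}$$

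Call a pass *uniform* if $u'$ is constant on it. Then $\tau_k$ is a known affine function. Call two passes across $J$ *twins* if $u$, its ancestors in the graph, and the root's parameter have the same initial values in both. Twins have the same $\tau_k$ in every realization. Both properties can be read from the records.

Number one representative of each class of nonuniform twins as $1,\dots,q$, and put

$$\ell(a)=(1,\ a,\ \tau_1(a),\dots,\tau_q(a)).$$

If $w$ diverges on an infinite pass across $J$, omit that coordinate when treating $w$. The equations (2), together with $\int_J|g'|=|g(\beta)-g(\alpha)|$, are linear conditions on $b=\int_J\ell\,|g'|$. The formula asserts that some vector $b$ satisfies these conditions and has a certificate with at most $2q+3$ levels.

To express the certificate, split the passes again where $u$ crosses its levels. Then $\tau_k(a_j)$ is a sum of durations, and $\tau_k'(a_j)$ is the reciprocal of a recorded rate.

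Call the ends of the records and all the joints, for all deleted variables, *marks*. The formula finally asserts that the sample split at all marks, with the deleted variables omitted, is realizable in the reduced component. By induction, this is existential.

*The formula is sufficient.* Realize the reduced sample. This determines the functions $\tau_k$. Each coordinate of $\ell$ is integrable: it is bounded for a finite pass, while for a retained infinite pass

$$\int_J\tau_k(a)\,da=\int_0^\infty|u-u^*|\,dt<\infty .$$

Lemma 2(b), with $\rho_0=1$, supplies $|g'|$ on each bounded cell. By (2) and the conditions on the infinite record, $w$ has the required changes and index. When $u$ moves, $g(u)$ is strictly monotonic, so coherence makes it nonzero in the interior of each record. Thus all records are realized by arcs.

*The formula is necessary.* Start from a realization. For each bounded cell we will choose levels $a_0,\dots,a_q$. Lemma 2(a), with $\rho=|g'|$, completes them to a representation (1) using at most $q+2$ more levels. This representation is a certificate provided that the square matrix with rows

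$$\bigl(1,\ \tau_1'(a_j),\dots,\tau_q'(a_j)\bigr),\qquad j=0,\dots,q, \tag{3}$$

is nonsingular. In that case the $\ell'(a_j)$ span all vectors with first coordinate zero, and $\ell(a_0)$ has first coordinate one. Omitting a coordinate preserves spanning.

To make (3) nonsingular, we may change the functions of the reduced component. We must preserve its original sample and the values of its state variables at the marked times. This preserves (1) and the linear conditions on $b$, which are all that the formula uses.

If $u$ has constant rate, then $q=0$. If $u'=c+f(u)$, then $\tau_k'(a)=1/(c_k+f(a))$ with distinct $c_k$. A nontrivial combination of $1$ and the functions $1/(c_k+v)$ has at most $q$ zeros, so any $q+1$ distinct levels work.

There remains $u'=f(z)$ with $z\ne u$. Let $z_k(a)$ be the value of $z$ when pass $k$ reaches $a$. Each $z_k$ is injective, because the pass is not uniform.

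We claim that $z_k$ and $z_l$, for different representatives, cannot agree on an interval. If they did, $u$ would have equal rates at equal values, so its two graphs would agree on a time interval, up to a shift. By differentiation and the injectivity of the influences, the graphs of all its ancestors would agree there too, as would the root's parameter. Uniqueness of solutions would make the passes twins.

We can therefore choose the levels one at a time so that all points $z_k(a_j)$, over all cells of $u$, are distinct and differ from every value of $z$ listed before levels were introduced. Complete the representations by Lemma 2(a), which fixes the marks. Let $O$ be a union of short intervals around the points $z_k(a_j)$, $0\le j\le q$, whose closure avoids those earlier values.

For each time interval between consecutive marks, take the image of Lebesgue measure under $z(t)$, restricted to $O$. These measures are finite and have no atoms. This is because $z$ either moves or is constant outside $O$, and any limit of $z$ lies outside the closure of $O$.

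If $u$ is not in the root, apply Lemma 3 to these measures and replace $f$ by $f+\delta$. The values of $u$ at all marks are unchanged. Its rate is still monotonic on each original record, with the same end values, so arcs remain arcs. No other state variable of the reduced component changes.

If $u$ and $z$ form the root, use additional measures in Lemma 3. The values of $z$ at the marks and in the point conditions divide the line into intervals, and we include Lebesgue measure on each, restricted to $O$. Define $\psi$ and a replacement $\tilde f$ for $f$ by

$$\psi(s)=s+\int_{-\infty}^s\delta,\qquad \tilde f(\psi(s))=\frac{f(s)}{1+\delta(s)} .$$

For small $\delta$, the function $\tilde f$ has the same monotonicity type as $f$. Substitution shows that $(u,\psi(z))$ solves the new equations in the time $\tilde t$ given by $d\tilde t=(1+\delta(z))\,dt$. By the choice of measures, $\psi$ fixes the listed values, and the marks keep their times.

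In both cases the infinite arc is eventually unchanged, so its limits and indices are preserved. The entries $\tau_k'(a_j)$ become $1/(f+\delta)$ in the first case and $(1+\delta)/f$ in the second, evaluated at the distinct points $z_k(a_j)$. They can thus be varied independently in small intervals. The determinant of (3) is a nonzero polynomial in these entries, so some small $\delta$ makes the determinants of all cells nonzero.

Different drivers $u$ can be treated in turn. Each treatment changes a different function and preserves the state variables at all marks, so it preserves the determinants already obtained. This completes the inductive step.

**Part 3: A two-variable root.** Let $x'=f(y)$ and $y'=g(x)$. For primitives $F$ and $G$ of $f$ and $g$, the quantity $F(y)-G(x)$ is conserved. We impose three necessary conditions: in each record both variables move or neither does, no moving record starts at an equilibrium, and no finite moving record ends at one.

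Split the moving records into passes of $y$. If $x$ diverges, insert one joint beforehand, so that the infinite pass starts beyond all other listed values of $x$. Quantify $F$ at the cut points of $y$, and $g$ and $G$ at the listed values of $x$.

Require $\Delta F=\Delta G$ on every pass with finite end values. For any functions having these values, such a pass follows an orbit. Indeed, $F$ and $G$ are strictly monotonic on its ranges, so a level curve joins its ends, and coherence gives the correct direction.

A function of a declared monotonicity type, with given values at the ends of a bounded interval, can have a given mean there exactly when that mean lies strictly between the end values. Impose this condition on $g$ between consecutive listed values of $x$, including those added below. Impose it also on $f$ in every bounded cell with no finite pass.

*Finite passes.* Let $J$ be a cell with a finite pass, so that $f$ has no zero inside $J$. Let $e$ be the end of $J$ where $|f|$ is smaller. Use the coordinate $a=|F(y)-F(e)|\in(0,A)$ on $J$, and put $Q(a)=1/|f(y)|$ and $\rho=-Q'>0$.

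Let $x_k(a)$ be the value of $x$ at coordinate $a$ on the finite pass $k$, and put $\xi_k(a)=|x_k(a)-x_k(0)|$. These functions depend only on $g$ and the record, because

$$|G(x_k(a))-G(x_k(0))|=a,\qquad \xi_k'(a)=1/|g(x_k(a))| . \tag{4}$$

Since $|dy|=Q\,|da|$ and $dt=Q\,|dx|$, the requirements on $f$ are

$$|J|=Q(A)A+\int_0^A a\rho\,da,\qquad d_k=Q(A)\,\xi_k(A)+\int_0^A\xi_k\rho\,da, \tag{5}$$

together with $Q(0)-Q(A)=\int_0^A\rho\,da$ if $f(e)\neq0$.

Passes with the same initial point have the same $\xi_k$. Choose representatives $1,\dots,q$, and put $\ell=(a,\xi_1,\dots,\xi_q)$, appending the coordinate $1$ if $f(e)\ne0$. Require a vector $b$ of integrals that satisfies these requirements and has a certificate with at most $2q+3$ levels. To express this, add the points $x_k(a_j)$ to the listed values of $x$, within the ranges of their passes, and use (4).

For necessity, note that different representatives have $x_k(a)\ne x_l(a)$ for all $a$, by uniqueness. Choose $q+1$ levels per cell so that all the points $x_k(a_j)$ are new and distinct, and apply Lemma 2(a). Lemma 3 lets us vary $g$ independently at these points, while preserving $g$ at the earlier listed values and $G$ at all listed values. As in Part 2, we can make the matrix with rows $(1,\xi_1'(a_j),\dots,\xi_q'(a_j))$ nonsingular, which gives a certificate.

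For sufficiency, choose $g$ first and apply Lemma 2(b). Recover $Q$ from $\rho$ and $Q(A)$, and then $f$ from $|y-e|=\int_0^aQ$ and $|f|=1/Q$. Since $|f'|=\rho/Q^3$, we obtain unit slope at an end where $f\ne0$ by taking $\rho_0$ there to be the cube of the prescribed value of $Q$.

If $f(e)=0$, take $\rho_0=(2a)^{-3/2}$ near $0$. This is permitted because $g(x_k(0))\ne0$, so $\ell(a)=O(a)$. With $r=\sqrt{2a}$, we then have near $e$, for some constant $\kappa$,

$$Q=\frac1r+\kappa,\qquad |y-e|=r+\frac{\kappa r^2}{2},\qquad |f|=\frac r{1+\kappa r}.$$

So $f$ is $C^1$ with unit slope at this end too. By (5), all finite passes have the required durations.

*The infinite pass.* There are three cases.

- *Both limits are finite.* The limit point is an equilibrium, by coherence. Conservation gives $|x-x^*|\asymp|y-y^*|$, and hence $|x'|\asymp|x-x^*|$. The duration is automatically infinite and convergence is exponential. We require both indices to be maximal.
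- *Exactly one limit is finite.* Suppose $x$ diverges, the other case being symmetric. Then $g$ tends to zero, and conservation prescribes its integral over the unbounded range. This integral has the correct sign by coherence, so the tail construction supplies $g$. The duration is infinite because $x'$ is bounded. If $f(y^*)=0$, then $|x'|\asymp|y-y^*|$, and we require $\iota(y)=0$. Otherwise $|x|\asymp t$, and $|y-y^*|$ is comparable to the remaining integral of $|g|$. The tail construction then gives any index.
- *Both limits are infinite.* Choose tails of $f$ and $g$ with the prescribed limits, bounded derivatives and infinite integrals. The solution exists for all time, is monotonic, and approaches no equilibrium. So one variable diverges, and conservation makes the other diverge too.

This finishes the last base case. □

#### 3.1.3 THE SIMULATOR

**Proof of Theorem 1:** We begin with two facts about trajectories.

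First, a state variable that is constant on an interval has constant ancestors there, by injectivity of the influences. It therefore stays constant for the rest of the visit. It follows that each time-point state ending an interval differs from that interval's state.

Second, only finitely many time points occur in a compact time interval of one visit. A one-variable root is monotonic. In a two-variable root away from equilibrium, the rates have only simple zeros. The rate of a moving deeper variable has at most one zero on each monotonic piece of its driver. Hence all variables have finitely many monotonic pieces, and finitely many landmarks are created or crossed.

Now take a finite sequence of states. Check directly that it obeys the rules for triggers, transitions and new landmarks, and that each finite time-point state ending an interval differs from its predecessor. Introduce real unknowns for the landmarks, the durations, and the values at the time points. If the sequence ends with an interval state, use an arbitrary instant of that interval as its end.

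The landmark orders, correspondences, inheritances and time-point states give algebraic conditions on these unknowns, together with point conditions on the functions. Directions are included, since each is determined by the sign of a rate. Each interval state gives one record for each component of its region. All variables are constant or strictly monotonic on an arc, so the interval state itself is a condition on the end values.

Collect the records and point conditions of each component of each region into a sample. Different samples involve different functions. By Lemma 4, the existence of a trajectory with the given initial sequence is thus expressed by an existential sentence over the reals, and is decidable.

If such a trajectory exists, the sequence begins a genuine behavior. This is immediate if the sequence is already complete. Otherwise it uses the functions only on a compact set, which we enlarge to contain the finite landmarks. Continue each function affinely outside that set. Solutions then exist for all time in every region, and no transition can be inconsistent. By the second fact above, the continued trajectory has a behavior. If it has a last interval, all variables are monotonic there and have limits.

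The simulator tests the initial state, and reports inconsistency if the test fails. It then generates the finitely many candidate successors of each printed path in breadth-first order, and prints those that pass the test. This meets every requirement of Subsection 2.3. □

### 3.2 Models with Two Drivers

A graph that has a vertex of in-degree at least two contains one of two patterns. In pattern V, the edges are $x\to z$ and $y\to z$, on three vertices. In pattern L, they are $z\to z$ and $y\to z$, as in a tank with a varying inflow.

#### 3.2.1 ARITHMETIC WITH DURATIONS

We first show that constant-rate variables can verify polynomial equations. Take finitely many symbols $\alpha$ for positive unknowns, including a symbol $1$. Give each symbol a positive parameter $p_\alpha$ and a *timer* $U_\alpha$, which is a state variable with one positive finite landmark. Let $m$ be a negative parameter. These parameters are always inherited, and no new landmarks are created.

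A *move* $(s,p,\alpha)$ is a visit to a region in which $U_\alpha'=p_1$, $s'=p$, and all other state variables are constant. The timer is reset to zero on entry. The move is intended to last until the timer reaches its landmark. This takes a time $d_\alpha>0$, the same in every move, and changes $s$ by $p\,d_\alpha$.

To *check* an equation from Table 2, reset a scratch variable $v$ to zero and perform one move on $v$ for each summand, in order. The intended outcome is that $v$ returns to zero exactly at the end of the last move. We rescale time and the state variables so that $p_1=d_1=1$, and identify each symbol $\alpha$ with the number $d_\alpha$.

| EQUATION CHECKED | CONCLUSION |
|---|---|
| $p_1d_1+md_1=0$ | $m=-1$ |
| $p_\alpha d_1+md_\alpha=0$ | $p_\alpha=\alpha$ |
| $p_1d_\alpha+p_1d_\beta+md_\gamma=0$ | $\alpha+\beta=\gamma$ |
| $p_\alpha d_\beta+md_\gamma=0$ | $\alpha\beta=\gamma$ |

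Table 2: Checks that Implement Arithmetic (the first two are always performed)

With auxiliary unknowns, these checks express any finite system of polynomial equations and strict inequalities, with integer coefficients, in positive unknowns.

A *script* is a finite list of visits. We turn it into a model by adding a parameter with one landmark per visit, which serves as a program counter. The end of any interval triggers the next visit, and the last visit ends the behavior. All behaviors then have bounded length, so the behavior tree is finite. The behavior in which every visit has its intended outcome is called the *target*. For a script of checks, the target is genuine exactly when the checked system has a positive solution.

#### 3.2.2 ONE SUM OF INFLUENCES ENCODES HILBERT'S TENTH PROBLEM

**Theorem 5:** Fix either pattern V or pattern L. There is no sound and complete simulator for influence models in which the edges of one region form that pattern and no other region has any edges. It is undecidable whether a finite behavior of such a model is genuine.

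**Proof:** It is undecidable whether a polynomial $P$ with integer coefficients has a zero in positive integers (Matiyasevich, 1993). Given $P(n_1,\dots,n_r)$, we construct a script whose target is genuine exactly when there is such a zero. A sound and complete simulator would halt on this model, and would print the target exactly in that case.

The one region with edges is shown in Table 3. In pattern L, the name $x$ denotes $z$ itself.

| ITEM | SPECIFICATION |
|---|---|
| Equations | $h'=c$, $\ y'=c$, $\ z'=g(y)-f(x)$, with $f,g\in M^+$ |
| In pattern V only | $x'=c$ |
| Other state variables | constant |
| Intended interval | $z'$ is negative and steady; $f(x)$ and $g(y)$ stay positive |
| Intended end | $h$ and $z$ reach zero together |

Table 3: The Operating Region Containing the Sum

For unknowns $\sigma,L,b$, the *test* $T(\sigma,L,b)$ consists of the following steps.

1. Reset the parameter $c$ to a negative value and check $p_bd_1+cd_1=0$, so that $c=-b$.
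2. Reset $h,x,y,z$ to zero, and use moves to obtain $h=x=z=L$ and $y=L+\sigma$.
3. Visit the region of Table 3.

In the intended outcome, the last visit takes time $L/b$, and $z$ falls by $L$ at a constant rate. So $z'=-b$, and in both patterns $x=L-bt$ and $y=x+\sigma$. Therefore

$$f(s)-g(s+\sigma)=b\qquad(0\le s\le L). \tag{6}$$

Conversely, if (6) holds and $f,g$ are positive on $[0,\infty)$, the test has its intended outcome.

The script uses positive unknowns $n_1,\dots,n_r,\Lambda,\theta,b_0,\dots,b_{r+3}$. It checks

$$P(n_1,\dots,n_r)=0,\qquad \theta^2=2,\qquad \Lambda>4n_i+4,\qquad b_0-b_1>4(b_0-b_2).$$

It then performs the tests

$$T(1,\Lambda,b_0),\quad T(5,\Lambda-4,b_1),\quad T(2,\theta,b_2),\quad T(1+\theta,1,b_3),$$

and $T(1+4n_i,\,4,\,b_{3+i})$ for every $i$.

Suppose the target is genuine. The first test gives $g(s+1)=f(s)-b_0$ on $[0,\Lambda]$. Every other test has the form $T(1+\eta,L,b)$ with $\eta+L\le\Lambda$, and so gives

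$$f(s+\eta)-f(s)=b_0-b\qquad(0\le s\le L).$$

Put $\varphi=f'$. By the second test, $\varphi$ agrees on $[0,\Lambda]$ with a continuous function $\tilde\varphi$ of period $4$. By the last group of tests, every $4n_i$ is also a period of $\tilde\varphi$.

The third and fourth tests give $\varphi(s+1)=\varphi(s)$ on $[0,\theta]$ and $\varphi(s+\theta)=\varphi(s)$ on $[0,1]$. Thus $\varphi$ is invariant under rotation by $1$ on a circle of length $1+\sqrt2$. This rotation has dense orbits, so $\varphi$ is constant on $[0,1+\sqrt2]$. (This is the two-period principle of Fine and Wilf, 1965.)

The last checked inequality says $f(4)-f(0)>4(f(1)-f(0))$, so $\tilde\varphi$ is not constant. Its least period is therefore $4/j$ for a positive integer $j$, and exceeds $1+\sqrt2$. Hence $j=1$, and every $n_i$ is an integer.

Conversely, let the $n_i$ be positive integers with $P(n_1,\dots,n_r)=0$. Choose a continuous, nonconstant $\varphi\ge1$ of period $4$ that equals $1$ on $[0,3]$. Put

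$$f(s)=K+\int_0^s\varphi,\qquad g(s)=f(s-1)-b_0 .$$

For each test $T(1+\eta,L,b)$ after the first, set $b=b_0-f(\eta)+f(0)$. Take $\Lambda$ large, then $b_0$ large enough to make all these numbers positive, and finally $K$ large enough to make $f$ and $g$ positive on $[0,\infty)$. All the checks and all the identities (6) hold, so the target is genuine. □

We can now combine the two theorems. For a nonempty finite directed graph $H$, with loops allowed, an *$H$-model* is an influence model in which every connected component of every region's graph is isomorphic to a subgraph of $H$. Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the existential theory of the reals.

**Theorem 6:** Suppose $H$ has no long cycle. A sound and complete simulator for $H$-models exists if and only if every vertex of $H$ has in-degree at most one. Deciding whether a finite sequence of states begins a genuine behavior is $\exists\mathbb R$-complete in that case, and undecidable otherwise.

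**Proof:** Theorems 1 and 5 give everything except $\exists\mathbb R$-completeness.

For fixed $H$, the induction in Lemma 4 has a bounded number of steps, each of which enlarges the sample polynomially. All guesses and quantified values therefore form a witness of polynomial length, which can be verified with polynomially many real arithmetic operations and comparisons. Problems with such witnesses belong to $\exists\mathbb R$ (Erickson, van der Hoog, & Miltzow, 2020).

Solvability of systems of quadratic equations over the reals is $\exists\mathbb R$-hard (see Schaefer & Štefankovič, 2017). Write each unknown as a difference of two positive unknowns. Subsection 3.2.1 then gives, in polynomial time, a model without edges and a target that is genuine exactly when the system is solvable. □

## 4. Conclusion

Sound and complete qualitative simulation is possible for single-driver influence models without long cycles, although they contain derivatives, unknown monotonic functions and operating regions. Among influence graphs without long cycles, ineradicable spurious predictions arise exactly when two influences on one variable can be added.

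Computational universality does not prevent this positive result. The moves of Subsection 3.2.1 increment and decrement counters, and triggers can test them for zero, so the models of Theorem 1 can run counter machines. The halting arguments of Yılmaz and Say (2006) need a further ingredient, a region whose constraints contradict an inherited value. Influence models have no such regions, and every realizable finite history can be continued.

We have not settled the case of single-driver graphs with long cycles. Our proof also does not cover exact equations $x'=y$ between state variables, parameters added to the rates of driven variables, or functions shared by different regions. Finally, the simulator is expensive, and Theorem 6 shows that $\exists\mathbb R$-hardness is already present with constant rates. It remains to be seen which parts of the exact test in Lemma 4 make inexpensive filters for existing simulators.
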